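# Can a policy-only learner succeed for bandits without knowing the gap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Baudry et al. [1] showed that the two-armed *Stochastic Gradient Bandit* (SGB) needs a learning rate of order at most the gap $\Delta$ to guarantee logarithmic regret. We ask whether such knowledge is needed by every *policy-only* rule, whose next policy is a fixed function of the current policy and the latest observation. We settle this for *regular* rules, whose logit increments are bounded, and 1-Lipschitz near deterministic policies. With bounded rewards and a unique best arm, a regular rule with logarithmic regret on all $K$-armed instances exists **if and only if $K\ge3$**. For two arms, the failure of SGB is universal: any regular rule with logarithmic regret on one noiseless instance has polynomial regret on some instance with a small gap. For $K\ge3$ and any $\varepsilon\in(0,1]$, we construct a regular gradient-type rule with regret at most $c_{K,\varepsilon}\Delta^{-1-\varepsilon}\log T$ plus an instance-dependent constant. It uses no clock, no reward estimates and no knowledge of $\Delta$.

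## 1 Introduction

In a bandit with $K\ge2$ arms, the learner draws an arm $A_t$ from a probability vector $p_t$ at each round $t$, and observes an independent reward $r_t\sim\nu_{A_t}$. Throughout, each $\nu_k$ is supported on $[-1,1]$, its mean is $\mu_k$, and the best arm is unique. The *regret* is

$$\mathcal R_T(\nu)=\mathbb E\Big[\sum_{t=1}^T\sum_{k=1}^K p_{k,t}\Delta_k\Big],\qquad \Delta_k=\max_j\mu_j-\mu_k, \tag{1}$$

and $\Delta$ denotes the smallest positive gap. We call a learner *universally logarithmic* if $\mathcal R_T(\nu)=\mathcal O(\log T)$ on every such instance, with a constant that may depend on $\nu$.

**Notation** We write $\wedge$, $\vee$ and $(\cdot)_+$ for the minimum, the maximum and the positive part. $\mathrm{Rad}(x)$ is the law on $\{-1,1\}$ with mean $x$, and $\delta_0$ is the point mass at $0$. Logits are compared in the seminorm $\|v\|=\max_kv_k-\min_kv_k$.

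### 1.1 Motivation and related work

Policy gradient methods such as REINFORCE [2] can run with no state other than the policy. Classical learning automata share this feature [3], and some of them can converge to a wrong arm [4]. In contrast, the standard universally logarithmic algorithms store more: UCB [5] keeps counts and means, and Tsallis-INF [6] keeps a clock.

SGB, the softmax version of REINFORCE, converges almost surely for every constant learning rate $\eta$ [7]. Its regret is more delicate. For two arms, Baudry et al. [1] proved that it is logarithmic when $\eta$ is slightly below $\Delta$, and can be polynomial when $\eta$ is slightly above. They also showed that additional arms force smaller rates. Later work gives $K$-armed guarantees for rates tuned to the gaps and the horizon [8, 9], and for small constant rates in a diffusion model [10].

The SAMBA rule of Walton and Denisov [11] uses a different parametrization but shows the same pattern. On Bernoulli rewards, its guarantee is logarithmic with a gap-dependent step size, and only polylogarithmic otherwise. These results concern particular updates. They leave open whether a better baseline, parametrization or policy-dependent step size could remove the need to know $\Delta$.

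### 1.2 Policy-only rules

A *policy-only rule* is a measurable map $G$, used as follows:

$$p_{k,t}\propto e^{\theta_{k,t}},\qquad \theta_1=0,\qquad \theta_{t+1}=\theta_t+G(p_t,A_t,r_t). \tag{2}$$

The logits are only coordinates here: every deterministic, time-homogeneous update of a full-support policy has this form. Since the digits of a real number can hold an entire history, some regularity is needed for the restriction to be meaningful.

**Definition 1.** A policy-only rule is *regular* if there are $B,\beta>0$ such that, for all arms $k$ and rewards $r$:

- **(R1)** $\|G(p,k,r)\|\le B$ for all $p$.
- **(R2)** $\|G(p,k,r)-G(p',k,r)\|\le\|\log p-\log p'\|$ whenever $p_\ell\wedge p'_\ell\ge1-\beta$ for some arm $\ell$.

In the region of (R2) we have $\|p-p'\|_1\le2\beta\|\log p-\log p'\|$. Hence every bounded $G$ that is uniformly Lipschitz in $p$ is regular. This includes SGB, where $G(p,k,r)=\eta r(\mathbf e_k-p)$, for every $\eta$.

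### 1.3 Outline and contributions

Our main result is the following dichotomy.

**Theorem 1.** *A regular policy-only rule that is universally logarithmic exists if and only if $K\ge3$.*

Section 2 gives the impossibility for two arms (Theorem 2), in a quantitative form that also covers minibatches. Section 3 gives the construction for $K\ge3$ (Theorem 3), whose leading term has a nearly optimal dependence on $\Delta$. The appendices contain complete proofs.

| | $K=2$ | $K\ge3$ |
|---|---|---|
| Tuned with $\Delta$ | logarithmic [1] | logarithmic (Bernoulli) [11] |
| Without $\Delta$, earlier work | polylogarithmic (Bernoulli) [11] | polylogarithmic (Bernoulli) [11] |
| Without $\Delta$, this work | **no regular rule is universally logarithmic** | **$c_{K,\varepsilon}\Delta^{-1-\varepsilon}\log T+\mathcal O(1)$** |

Table 1: Regret of policy-only rules.

## 2 A universal obstruction for two-armed bandits

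We use the instances from [1, Thm. 2], with a mean of either sign:

$$\nu^x=(\mathrm{Rad}(x),\delta_0),\qquad \alpha(x)=\limsup_{T\to\infty}\frac{\log\mathcal R_T(\nu^x)}{\log T}\in[0,1]\quad(x\neq0).$$

The state is the *position* $z=\log(p_2/p_1)$. We allow a fixed batch size $m\ge1$: the learner draws $m$ arms independently, then applies a deterministic map $z\mapsto f(z)$ that depends only on the unordered batch of observations. We assume only that, for some $z_0,B\ge0$, all these maps satisfy

$$f(z)\le f(z')\le z'+B\qquad\text{whenever } z\le z' \text{ and } z'\ge z_0. \tag{M}$$

Thus, near the policy that always plays arm 2, updates preserve order and add a bounded amount of confidence.

Regular rules satisfy (M). Indeed, (R2) makes each $f$ nondecreasing on a half-line $[z_1,\infty)$, and by (R1) we can take $z_0=(z_1)_++2B$. The same argument covers batch updates $\sum_ic_i(\mathbf e_{A_i}-p)$ with bounded weights computed symmetrically from the batch, such as leave-one-out or group-normalized advantages.

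**Theorem 2** (Polynomial regret for two arms). *There is an absolute constant $c\ge2$ with the following property. Let a rule satisfy (M). Suppose that, for some $x_0\in[-1,0)$ and $C\ge1$, its expected number of draws of arm 1 on $\nu^{x_0}$ is at most $C\log T$ for all large $T$. Then*

$$\forall\Delta\in(0,1/2],\qquad \alpha(\Delta)\ \ge\ 1-c\,\big(C\Delta+\alpha(-\Delta)\big).$$

For small $\Delta$, the two exponents cannot both vanish. This proves the "only if" part of Theorem 1.

*Proof sketch.* The full proof is in Appendix A. Let $h_x$ be the probability that the position climbs from about $a$ to about $2a$ on $\nu^x$.

Step 1: If the regret on $\nu^{-\Delta}$ is small, then $h_{-\Delta}$ is not too small.

Step 2: On $\nu^{x_0}$ the climb takes $\mathcal O(Ca)$ draws of arm 1. Order preservation then forces the continuum of positions to behave like a chain with $\mathcal O(Ca)$ states, which gives $|\partial_xh_x|\le\mathcal O(Ca)\,h_x$ up to a negligible error.

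Step 3: It follows that the climb also occurs on $\nu^{\Delta}$, with a probability that is smaller by at most a factor $e^{\mathcal O(C\Delta a)}$. On that instance, climbing means abandoning the best arm for a time exponential in $a$. $\square$

Taking $x_0=-1$ shows that even a noiseless instance pays for the smallest gap that the rule can handle.

**Corollary 1.** *If a rule satisfies (M) and $\alpha(\Delta)=\alpha(-\Delta)=0$ for some $0<\Delta<1/c$, then*

$$\limsup_{T\to\infty}\frac{\mathcal R_T(\nu^{-1})}{\log T}\ge\frac1{c\Delta}.$$

**Tightness** SGB with $\eta=\Delta/4$ has logarithmic regret on $\nu^{\pm\Delta}$, and regret of order $\log(T)/\Delta$ on $\nu^{-1}$ [1, Thm. 1 and Lemma 14]. Hence no rule satisfying (M) improves on the trade-off of SGB by more than a constant factor.

**Comparison with earlier arguments** Baudry et al. [1, Thm. 3] also deduce failure on one instance from speed on another, using the Lai–Robbins bound [12]. That bound holds for all algorithms, so it cannot yield Theorem 2, whose conclusion is false for UCB. Step 2 is closer to the finite-memory theory of Cover and Hellman [13], where the number of states limits how strongly a learner can react to the means. Here the memory is an exact real number, and the main work is to extract an effective number of states from the regret.

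## 3 Logarithmic regret without the gap for $K\ge3$ arms

### 3.1 The update rule

Fix $M\ge8$ and $\eta>0$. Let the *leader* $\ell$ be the most likely arm, with ties broken by index, and call the other arms *challengers*. Let $\pi\le\pi'$ be the two smallest coordinates of $p$. After observing $(A,r)$, compute for each challenger $k$

$$\xi_k=\frac{r+2}{3}\Big(\mathbb 1(A=k)-\frac{p_k}{p_\ell}\mathbb 1(A=\ell)\Big),\qquad \chi_k=\pi\vee\Big(\Big(\frac{2p_k}{\pi'}-1\Big)\wedge1\Big),\qquad \eta_k=\eta\chi_k\sqrt{\frac{\pi}{p_k}}. \tag{3}$$

The next policy $p^+$ is given by

$$\tilde p_k=p_k(1-\eta_k\xi_k)^{-M},\qquad \tilde\pi=\min_{k\ne\ell}\tilde p_k,\qquad p_k^+=\tilde p_k\Big(\frac{\pi}{\tilde\pi}\Big)^{1-\frac1{2M}},\qquad p_\ell^+=1-\sum_{k\ne\ell}p_k^+. \tag{4}$$

To first order, $\tilde p$ is a gradient step against the leader, as in SAMBA [11], with learning rates read from the policy itself. The gate $\chi_k$ nearly freezes an arm that is alone at the bottom. The common factor in (4) slows the motion of the smallest probability.

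### 3.2 Regret analysis

**Theorem 3** (Logarithmic regret for $K\ge3$). *There is an absolute constant $c_*>0$ such that the following holds for all $K\ge3$ and $\varepsilon\in(0,1]$. With $M=8/\varepsilon$ and $\eta=c_*/(KM^2)$, the rule (3)–(4) is regular. On every instance with rewards in $[-1,1]$ and a unique best arm,*

$$\forall T\ge1,\qquad \mathcal R_T(\nu)\le\frac{c_{K,\varepsilon}}{\Delta^{1+\varepsilon}}\log T+\Gamma,$$

*where $c_{K,\varepsilon}$ depends only on $(K,\varepsilon)$, and $\Gamma<\infty$ depends only on $(\nu,\varepsilon)$.*

This proves the "if" part of Theorem 1. By [12], no algorithm can have such a bound with an exponent of $1/\Delta$ below $1$.

*Proof sketch.* The full proof is in Appendix B. When $\pi$ is small, the quantity

$$w_k=\pi^{-2}(\pi/p_k)^{1/M}\qquad\text{satisfies}\qquad w_k^+=w_k(1-\eta_k\xi_k)\quad\text{for } k\ne\ell. \tag{5}$$

So $w_k$ is the wealth of a gambler who bets that arm $k$ is worse than the leader. Betting against the best arm loses in expectation at any stake, and this controls the time spent with a wrong leader.

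Against a sub-optimal arm, the stake $\eta_k$ may be too large for $\log w_k$ to grow. However, the stake shrinks as $w_k$ falls below the largest wealth, until it is small compared with $\Delta_k$. The wealth then recovers and eventually sets a new record. We turn these mechanisms into two potential functions, following the separation of failure and post-convergence regret in [1]. $\square$

**Why a third arm helps** The least likely arm stores the record wealth while the other challengers are tested. It is released when one of them catches up. This needs two challengers, so extra arms, which restrict the learning rate of SGB, are what makes the rule work.

**Origin of the ingredients** The linear factor in (5) comes from Prod [14] and from testing by betting [15]. With $\pi$ in the role of $1/t$, the scaling $\sqrt{\pi/p_k}$ is that of Tsallis-INF [6]. Reducing the stake during a drawdown is a classical idea in portfolio theory [16].

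## 4 Conclusion

For two arms, the need to know the gap found in [1] is shared by all regular policy-only rules. From three arms on, the policy has enough room to tune its own learning rates.

Our construction establishes possibility rather than practical performance. We have not optimized its dependence on $K$, and the additive constant is not explicit. We also leave open whether $\varepsilon$ can be removed from Theorem 3, and what two-armed rules can achieve when the update itself is randomized.

## A Proof of Theorem 2

**Roadmap** Section A.1 defines a game on a window of positions. Section A.2 bounds its effective number of states. Section A.3 deduces that the winning probability varies slowly with $x$, and converts this into regret. In this appendix, $c$ denotes absolute constants.

Fix $\omega>\alpha(-\Delta)$ and let $\gamma=6\omega+c_1C\Delta$, where $c_1$ is the absolute constant of Lemma 5. We assume $\gamma\le1/4$ and prove $\alpha(\Delta)\ge1-2\gamma$. Since $\alpha\ge0$, this gives $\alpha(\Delta)\ge1-4\gamma$ in all cases. Letting $\omega\downarrow\alpha(-\Delta)$ then proves the theorem.

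### A.1 A game on a window

Call one update a *step*, and call it a *pull* if its batch contains arm 1. At position $z$, a pull has probability $\lambda(z)$. This function is decreasing, and lies in $[e^{-z}/2,\,me^{-z}]$ for $z\ge0$.

Since arm 2 is noiseless, every step that is not a pull applies the same map $g$. A pull containing arm 1 exactly once applies a map $f_+$ or $f_-$, with probabilities $(1\pm x)/2$. Given a pull at $z$, arm 1 appears more than once with probability at most $me^{-z}$.

For a large level $a$, set

$$b=2a+B,\qquad I=[a,b),\qquad \kappa=e^{-5\omega a},\qquad \delta=me^{-a}/\kappa.$$

All statements below hold for $a$ large enough. In particular $a>z_0+B$, $\kappa\vee\lambda(a)\le1/2$ and $e^{-a}\le\delta\le1$.

In the *simplified chain*, every pull at a position at least $a-B$ contains arm 1 exactly once. For $m=1$ this is the true chain. In general, the two chains can be coupled to agree until just before pull $n+1$, except with probability at most

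$$nme^{B-a}. \tag{6}$$

**The game** Let $\bar I=I\cup\{\pm\infty\}$. For $f\in\{g,f_+,f_-\}$, define $\bar f$ on $\bar I$ by sending values below $a$ to $-\infty$, sending values at least $b$ to $+\infty$, and fixing $\pm\infty$. These maps are nondecreasing, so every orbit of $\bar g$ is a monotone sequence. Put $\lambda(-\infty)=\lambda(a)$ and $\lambda(+\infty)=\lambda(b)$.

A *cycle* from $z$ follows the orbit $z_{(j)}=\bar g^j(z)$, $j\ge0$, and stops at index $j$ with conditional probability $\lambda(z_{(j)})$. Let $\zeta$ be the stopping point. The outcome $Z_1$ of the cycle is defined as follows.

- If $\zeta=\pm\infty$, then $Z_1=\zeta$.
- If $\zeta\in I$, the cycle is *killed* with probability $\kappa$, and then $Z_1=-\infty$. Otherwise $Z_1=\bar f_\pm(\zeta)$, with probabilities $(1\pm x)/2$.

Repeating cycles gives a chain $(Z_n)$, absorbed at $\pm\infty$ after at most $1/\kappa$ cycles on average. The game is *won* if $Z_\infty=+\infty$. Let $h_x(z)$ be the winning probability from $z$.

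Until it reaches $[b,\infty)$, the simplified chain started at $0$ has two properties.

- **(F1)** Each visit to $I$ starts at a point at most $f_+(a)\vee f_-(a)\vee g(a)\le a+B$, and consists of cycles without killing.
- **(F2)** At most one cycle starts before the first pull, and at most one between consecutive pulls.

Both follow from (M). For (F2), if $g(a)\ge a$ then $g$ cannot take the chain below $a$. If $g(a)<a$, then $g$ cannot bring it into $I$ from below.

**Lemma 1.** *With probability at least $1/2$, the simplified chain reaches $[b,\infty)$ within $21Ca$ cycles on $\nu^{x_0}$. The same holds within $1/\kappa$ cycles on $\nu^{-\Delta}$.*

*Proof.* Let $N$ count the pulls in the first $T=\lceil e^{4a}\rceil$ steps of the true chain. We have $\mathbb EN\le5Ca$ in the first case and $\mathbb EN\le T^\omega$ in the second. The chain stays below $b$ for $T$ steps with probability at most $\mathbb EN/(T\lambda(b))=o(1)$. Also, $N\le4\mathbb EN$ with probability at least $3/4$. Now apply (6) and (F2). $\square$

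**Lemma 2** (Cycles almost preserve order). *For $z\le z'$ in $\bar I$, the stopping points can be coupled so that $\mathbb P(\zeta>\zeta')\le\lambda(a)$. Moreover, $h_x(z)\le h_x(z')+\delta$.*

*Proof.* We have $z_{(i)}\le z'_{(i)}$ for all $i$. If the orbits move in opposite directions, every point of the first is at most every point of the second, so any coupling works.

If both are nondecreasing, the first has the larger stopping probabilities. It can therefore be made to stop no later than the second, which gives $\zeta\le\zeta'$.

Suppose both are nonincreasing. If the second never falls below $z$, we are done. Otherwise let $j$ be the last index with $z'_{(j)}\ge z$. A stop before $j$ gives $\zeta'\ge z\ge\zeta$. From $j$ on, the orbits interlace:

$$z'_{(j+i+1)}\le z_{(i)}\le z'_{(j+i)}.$$

Use the same uniform variable to decide a stop at $z_{(i)}$ and at $z'_{(j+i)}$. The probability of any disagreement is at most

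$$\sum_{i\ge0}\big(\lambda(z'_{(j+i+1)})-\lambda(z'_{(j+i)})\big)\le\lambda(a).$$

Finally, use the same reward and the same killing decision in both cycles. Then $\zeta\le\zeta'$ implies $Z_1\le Z_1'$. Let $\varrho=\sup_{z\le z'}(h_x(z)-h_x(z'))$. After a killing decision both outcomes are absorbing, so $\varrho\le\lambda(a)+(1-\kappa)\varrho$. Hence $\varrho\le\delta$. $\square$

### A.2 The effective number of states

Fix $|x|\le1/2$ and write $h=h_x$. On $\bar I$, define

$$H(z)=\sup_{y\le z}h(y),\qquad D(z)=\mathbb E_z|H(Z_1)-H(z)|+\delta.$$

The function $H$ is nondecreasing, and $h\le H\le h+\delta$ by Lemma 2. Since $h(Z_n)$ is a martingale, $|\mathbb E_zH(Z_1)-H(z)|\le\delta$. For $z\le z'$, the coupling of Lemma 2 gives

$$\mathbb E_z\big(H(Z_1)-H(z')\big)_+\le D(z'),\qquad \mathbb E_{z'}\big(H(z)-H(Z_1)\big)_+\le D(z). \tag{7}$$

Combining (7) with the identities $|u|=2u_+-u=2(-u)_++u$, we obtain, for $z,z'$ in either order,

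$$D(z')\le2\big(D(z)+|H(z)-H(z')|\big)+2\delta\le4D(z)+2|H(z)-H(z')|. \tag{8}$$

We now cut $I$ into cells. Let $j(y)\ge1$ be the largest index that a cycle from $y$ reaches with probability at least $1/2$. Define

$$y_0=a,\qquad y_{i+1}=y_i\vee\bar f_+(y_i)\vee\bar f_-(y_i)\vee\bar g^{\,j(y_i)}(y_i).$$

One step of the simplified chain from a position at most $y_i$ ends at most at $y_{i+1}$. By Lemma 1, the sequence therefore increases strictly until $y_n=+\infty$ for some finite $n$. Write $H_i=H(y_i)$, $D_i=D(y_i)$ and $d_i=H_{i+1}-H_i$.

**Lemma 3.** *For $y_i\le z<y_{i+1}$,*

$$D(z)\ge\tfrac1{16}\big[(H(z)-H_i)\wedge(H_{i+1}-H(z))\big]. \tag{9}$$

*For $z\le y_i$ and $k\ge0$, with or without killing and for any mean of arm 1,*

$$\mathbb P_z(Z_1>y_{i+2k})\le2^{-k}. \tag{10}$$

*Proof.* Given that a cycle reaches index $j$, the conditional mean of $H(Z_1)$ is within $\delta$ of $H(z_{(j)})$.

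First suppose $y_{i+1}=\bar g^{\,j(y_i)}(y_i)$. The orbit of $z$ lies above that of $y_i$ and has smaller stopping probabilities. So it reaches index $j(y_i)$, where it is at least $y_{i+1}$, with probability at least $1/2$. This gives $D(z)\ge(H_{i+1}-H(z))/2$.

Otherwise $y_{i+1}$ equals $\bar f_+(y_i)$ or $\bar f_-(y_i)$, and there are two cases.

- If $\mathbb P_z(\zeta\ge y_i)\ge1/2$, then $Z_1\ge y_{i+1}$ with probability at least $\frac12\cdot\frac14(1-\kappa)\ge\frac1{16}$.
- If not, the orbit reaches its first point below $y_i$ with probability at least $1/2$. Then $D(z)\ge(H(z)-H_i)/2$.

This proves (9).

For (10), an orbit from $z\le y_i$ stays at most $y_{i+1}$ up to index $j(y_i)$. Its stopping probabilities are at least those of the orbit of $y_i$, so it passes $y_{i+1}$ with probability at most $1/2$. When it first does so, it is at most $\bar g(y_{i+1})\le y_{i+2}$. Iterating gives $\mathbb P_z(\zeta>y_{i+2k-1})\le2^{-k}$ for $k\ge1$. Finally, $\zeta\le y_l$ implies $Z_1\le y_{l+1}$. $\square$

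**Lemma 4** (Effective states). *There is a set $\mathcal N\subset\mathbb R$ with $|\mathcal N|\le cCa$ such that, for each $z\in I$, some $v\in\mathcal N$ satisfies $|H(z)-v|\le D(z)/4$.*

*Proof.* Step 1: we bound $\Sigma=\sum_{i=0}^{n-1}\big(1+\log(1+d_i/D_i)\big)$. Define the nondecreasing function $U=\sum_{i=1}^{n-1}U_i$, where

$$U_i(z)=\mathbb 1(z>y_i)+\log\Big(1+\frac{\big((H(z)\wedge H_{i+1})-H_i\big)_+}{D_i}\Big).$$

Let $\mathbb E^0_z$ refer to a cycle without killing on $\nu^{x_0}$. The law of $\zeta$ does not depend on the mean of arm 1, and $(1-\kappa)(1\pm x)/2\ge1/8$. Hence $\mathbb E_z^0\le8\,\mathbb E_z$ on nonnegative functions of $Z_1$.

Take $y_j\le z<y_{j+1}$ and consider the increase of each term.

- For $i<j$, the term $U_i$ is already maximal.
- For $i=j$, the increase is at most $1+(H(Z_1)-H(z))_+/(D_j+H(z)-H_j)$. By (8), its $\mathbb E^0_z$-mean is at most $33$.
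- For $i>j$, let $\rho_i=\mathbb P^0_z(Z_1>y_i)$. Then $\rho_i\le2^{-\lfloor(i-j-1)/2\rfloor}$ by (10). Using $\log(1+u)\le\sqrt u$, Cauchy–Schwarz and (7), we get $\mathbb E_z^0U_i(Z_1)\le\rho_i+\sqrt{8\rho_i}$.

Summing gives $\mathbb E_z^0(U(Z_1)-U(z))_+\le c$.

By (F1), each visit to $I$ starts at a point at most $y_1$, where $U=0$. By Lemma 1, with probability at least $1/2$ the increases of $U$ over the first $21Ca$ cycles add up to at least $U(+\infty)$. Hence $U(+\infty)\le cCa$. The term $i=0$ of $\Sigma$ is at most $1+\log(1+1/\delta)\le a+2$, so $\Sigma\le cCa$.

Step 2: we build $\mathcal N$. Let $y_i\le z<y_{i+1}$. Choose $l\in\{i,i+1\}$ to minimize $u=|H(z)-H_l|$. By (9), $u\le16D(z)$, and then (8) gives $u+D_l\le52D(z)$.

It thus suffices to place points in $[H_i,H_{i+1}]$ at distances $D_l\big((1+\frac1{208})^k-1\big)$, $k\ge0$, from each endpoint $H_l$. Consequently

$$|\mathcal N|\le c\,\Sigma+c\sum_{i=0}^{n-1}\log(1+d_i/D_{i+1}).$$

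By (8), $D_{i+1}+d_i\le4(D_i+d_i)$. Therefore

$$\log(1+d_i/D_{i+1})\le\log4+\log(1+d_i/D_i)+\log(D_i/D_{i+1}).$$

The last terms tel telescope to at most $\log(2/\delta)\le a+1$. $\square$

### A.3 From sensitivity to regret

**Lemma 5.** *There is an absolute constant $c_1$ such that, for all $z\in I$,*

$$h_\Delta(z)\ge e^{-c_1C\Delta a}\,h_{-\Delta}(z)-16\delta/\kappa.$$

*Proof.* Fix $|x|\le1/2$, and use the notation of Section A.2. We apply a discrete form of Tanaka's formula. For $v\in\mathcal N$, put

$$L_v(z)=\mathbb E_z|h(Z_1)-v|-|h(z)-v|\ge0.$$

By telescoping,

$$\mathbb E_z\sum_{k\ge0}L_v(Z_k)\le\mathbb E_z|h(Z_\infty)-h(z)|\le2h(z).$$

If $|H(z)-v|\le D(z)/4$, then

$$L_v(z)\ge\mathbb E_z|h(Z_1)-h(z)|-2|h(z)-v|\ge D(z)/2-4\delta.$$

So $D\le2\sum_vL_v+8\delta$ on $I$, and

$$\mathbb E_z\sum_{k\ge0}D(Z_k)\mathbb 1(Z_k\in I)\le4|\mathcal N|\,h(z)+8\delta/\kappa. \tag{11}$$

The cycle kernel $P_x$ is affine in $x$, and its restriction to $I$ has norm at most $1-\kappa$. Thus $h_x$ is smooth in $x$, and differentiating $h_x=P_xh_x$ gives

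$$\partial_xh_x(z)=\mathbb E_z\sum_{k\ge0}\big[(\partial_xP_x)h\big](Z_k)\,\mathbb 1(Z_k\in I).$$

The operator $\partial_xP_x$ annihilates constants, and $|\partial_x\log(1\pm x)|\le2$. Hence

$$|(\partial_xP_x)h|(z)\le2\,\mathbb E_z|h(Z_1)-h(z)|\le2D(z).$$

By (11) and Lemma 4, $\partial_xh_x\ge-cCa\,h_x-16\delta/\kappa$. Integrating over $[-\Delta,\Delta]$ proves the claim. $\square$

*End of the proof of Theorem 2.* Step 1: one window. On $\nu^{-\Delta}$, Lemma 1 shows that the simplified chain reaches $[b,\infty)$ within $1/\kappa$ cycles, none of them killed, with probability at least $\frac12(1-\kappa)^{1/\kappa}\ge\frac18$.

On this event, one of the first $1/\kappa$ visits to $I$ wins the game. Each visit starts at most at $a+B$. A union bound and Lemma 2 give

$$h_{-\Delta}(z)\ge\kappa/8-\delta\qquad\text{for } z\in[a+B,b).$$

Since $\omega\le1/24$, we have $\delta/\kappa\le me^{-7a/12}$. Lemma 5 then gives $h_\Delta(z)\ge2e^{-\gamma a}$ for these $z$.

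The game lasts more than $e^{6\omega a}$ cycles with probability $o(e^{-\gamma a})$. The error (6) for that many pulls is also $o(e^{-\gamma a})$. So there is $a_0$ such that, for all $a\ge a_0$:

> On $\nu^\Delta$, from any $z\ge a+B$, the true chain reaches $[2a+B,\infty)$ using at most $e^{6\omega a}$ pulls, with probability at least $e^{-\gamma a}$.

Step 2: chaining the windows. The true chain reaches $[a_0+B,\infty)$ with positive probability on $\nu^{-\Delta}$, by the proof of Lemma 1. The same holds on $\nu^\Delta$, because the two laws are equivalent on finite horizons.

For $a=2^ja_0$, apply Step 1 at the levels $a_0,2a_0,\dots,a/2$, whose sum is less than $a$. Let $E$ be the event that the chain reaches $[a+B,\infty)$ using at most $e^{4\omega a}$ pulls. For large $j$ we obtain $\mathbb P(E)\ge q_0e^{-\gamma a}$, where $q_0>0$ does not depend on $j$.

Step 3: regret. Let $T=\lfloor e^{(1-2\gamma)a}\rfloor$. Let $E'$ be the event that a pull occurs at a position at least $a$ during the first $T$ steps. Then $\mathbb P(E')\le me^{-2\gamma a}$.

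On $E\setminus E'$, the first $T$ steps contain at most $e^{4\omega a}$ pulls. This is clear if $[a+B,\infty)$ is reached after step $T$. Otherwise, by (M), it is entered from a position at least $a$, and hence by the map $g$. Then $g(a+B)\ge a+B$, so the chain stays there until its next pull, which cannot occur within the first $T$ steps.

We conclude that

$$\mathcal R_{mT}(\nu^\Delta)\ge\Delta\,(T-e^{4\omega a})\,\big(q_0e^{-\gamma a}-me^{-2\gamma a}\big).$$

Letting $j\to\infty$ gives $\alpha(\Delta)\ge1-\frac{\gamma}{1-2\gamma}\ge1-2\gamma$. $\square$

## B Proof of Theorem 3

**Roadmap** Section B.1 checks regularity, and Section B.2 computes one-step drifts. Section B.3 shows that the expected time outside a set of good states is finite. Section B.4 bounds the regret.

Let arm 1 be optimal. In this appendix, $c$, $C$ and $\mathcal O(\cdot)$ depend only on $(K,M)$, and may change between occurrences. For a function $F$ of the policy, we write $F^+=F(p^+)$ and $\mathcal LF=\mathbb E[F^+\mid p]-F$. One-step expectations are conditional on $p$.

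### B.1 Regularity

Here $c_0$ denotes absolute constants. For $k\ne\ell$, put $d_k=\log(\tilde p_k/p_k)$. Since $|\xi_k|\le1$ and $\eta_k\le\eta$, we have $|d_k|\le c_0M\eta$. The logit increments are

$$G_k=d_k-\Big(1-\frac1{2M}\Big)\log\frac{\tilde\pi}{\pi}\quad(k\ne\ell),\qquad G_\ell=\log\Big(1-\sum_{k\ne\ell}\frac{p_k}{p_\ell}(e^{G_k}-1)\Big).$$

For small $c_*$, all ratios $\tilde p_k/p_k$ and $p_k^+/p_k$ lie in $[1/2,2]$. So the rule is well defined and satisfies (R1).

For (R2), consider the convex set of logits $\{p_\ell\ge1-\beta\}$ with $\beta\le1/3$. The functions $\log p_k$, $\log\pi$ and $\log\pi'$ are 1-Lipschitz for $\|\cdot\|$. Hence $d_k$ is $c_0M\eta$-Lipschitz, and

$$\log(\tilde\pi/\pi)=\min_{k\ne\ell}(\theta_k+d_k)-\min_{k\ne\ell}\theta_k$$

is $(1+c_0M\eta)$-Lipschitz. Moreover, $G_\ell$ is $c_0\beta$-Lipschitz. The Lipschitz constant of $G$ is therefore at most $1-\frac1{2M}+c_0M\eta+c_0\beta$. This is at most $1$ for small $c_*$ and $\beta$.

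### B.2 One-step estimates

Throughout this section $\pi\le1/(4K)$. Set $s_k=\sqrt{p_k/\pi}\in[1,\pi^{-1/2}]$, so that $w_k=\pi^{-2}s_k^{-2/M}$. For each challenger, put $e_k=-\eta_k\xi_k$.

Since $p^+_\ell\ge1/(2K)\ge2\pi$, the new minimum $\pi^+$ is attained by a current challenger. Thus $\pi^+=\pi(\tilde\pi/\pi)^{1/(2M)}$ and, for $k\ne\ell$,

$$\frac{p_k^+}{p_k}=(1+e_k)^{-M}\Big(\frac{\pi^+}{\pi}\Big)^{1-2M}. \tag{12}$$

This proves (5). Since $(r+2)/3\in[1/3,1]$, distinct challengers $j,k$ satisfy

$$\begin{gathered}\mathbb Ee_k=\frac\eta3\chi_k\pi s_k(\mu_\ell-\mu_k),\qquad \mathbb E|e_k|\le2\eta\pi s_k,\\ \frac{\eta^2\chi_k^2\pi}{9}\le\mathbb Ee_k^2\le2\eta^2\chi_k^2\pi,\qquad \mathbb E|e_je_k|\le K\eta^2\pi\sqrt{p_jp_k}.\end{gathered} \tag{13}$$

Only challengers with $s_k\le2$ can attain $\tilde\pi$. Therefore

$$\mathbb E\,|\log(\pi^+/\pi)|\le C\sum_{k\ne\ell:\,s_k\le2}\mathbb E|e_k|\le C\pi. \tag{14}$$

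Note that $\chi_k=1$ unless $k$ is the unique least likely arm, in which case $s_k=1$. Let $F=p_k^u\pi^v$ with $k\ne\ell$ and $|u|,|v|\le2$. Expanding (12) and using (13)–(14) gives

$$\frac{\mathcal LF}{F}=\frac{uM\eta}{3}\pi s_k(\mu_k-\mu_\ell)+\mathcal O(\pi),\qquad \mathbb E\Big|\frac{F^+}{F}-1\Big|\le C\pi s_k,\qquad \mathbb E\Big(\frac{F^+}{F}-1\Big)^2\le C\pi. \tag{15}$$

On the whole simplex, define

$$s=\max_{k\ge2}s_k,\qquad S=\Big(\sum_{k\ge2}w_k^4\Big)^{-1/16},\qquad Y=\pi^{-1/2}\big(p_1^{-3/2}-1\big).$$

Since $\pi^{-1}\le w_k\le\pi^{-2}$, we always have

$$K^{-1/16}\pi^{1/2}\le S\le\pi^{1/4}. \tag{16}$$

The next lemma is where the third arm is essential. Its first bound shows that the record wealth grows at a rate that does not involve the gaps.

**Lemma 6.** *There is $\pi_0=\pi_0(K,M)\in(0,1/(4K)]$ such that, if $\ell=1$ and $\pi\le\pi_0$,*

$$\mathcal LS\le-c\,\pi s^{-\varepsilon}S,\qquad \mathcal LY\le\pi^{3/2}\big(Cs^2-c\Delta s^3\big).$$

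*Proof.* All sums are over $k\ge2$. Let $q_k=w_k^4/\sum_jw_j^4$. Since $\varepsilon=8/M$, we have $q_k\in[s_k^{-\varepsilon}/K,\ s_k^{-\varepsilon}]$. By (5),

$$S^+/S=(1+X)^{-1/16},\qquad X=\sum_kq_k\big((1+e_k)^4-1\big).$$

As $|e_k|\le\eta$, we have

$$(1+e_k)^4-1\ge4e_k+(6-4\eta)e_k^2,\qquad |(1+e_k)^4-1|\le(4+11\eta)|e_k|.$$

Taylor's formula also gives $(1+X)^{-1/16}\le1-\frac X{16}+\frac{17}{512}(1-15\eta)^{-3}X^2$. Since $\mathbb Ee_k\ge0$, for small $c_*$ we obtain

$$16\,\frac{\mathcal LS}{S}\le-5.9\sum_kq_k\mathbb Ee_k^2+9\sum_kq_k^2\,\mathbb Ee_k^2+9\sum_{j\ne k}q_jq_k\mathbb E|e_je_k|. \tag{17}$$

We have $q_k\sqrt{p_k}\le s_k^{1-\varepsilon}\sqrt\pi\le\pi^{\varepsilon/2}$. By (13), the last sum is thus $\mathcal O(\pi^{1+\varepsilon})$. Arms with $\chi_k=\pi$ contribute $\mathcal O(\pi^3)$ to the first two sums.

Now suppose $\chi_k>\pi$, so that $p_k>\pi'/2$. Since $K\ge3$, another challenger $j$ has $p_j\le\pi'<2p_k$. Then $w_j^4\ge2^{-4/M}w_k^4\ge w_k^4/\sqrt2$, which gives $q_k\le3/5$. Such an arm contributes at most $-\frac12q_k\mathbb Ee_k^2$ to the first two sums of (17).

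The most likely challenger has $\chi_k=1$ and $s_k=s$. Hence

$$\mathcal LS/S\le-c\pi s^{-\varepsilon}+C\pi^{1+\varepsilon}.$$

Since $s^{-\varepsilon}\ge\pi^{\varepsilon/2}$, the first claim follows for small $\pi_0$.

For the second claim, let $\psi(y)=y^{-3/2}-1$ and $d=p_1-p_1^+=\sum_k(p_k^+-p_k)$. By (15) and $\pi s^2\le1$,

$$\mathbb Ed\le\pi^2(Cs^2-c\Delta s^3),\qquad \mathbb Ed^2\le C\pi^2s^2.$$

On $[1/(2K),1]$ we have $3/2\le-\psi'\le C$ and $\psi''\le C$. So

$$\mathbb E\psi(p_1^+)-\psi(p_1)\le\pi^2(Cs^2-c\Delta s^3).$$

Finally, $\psi(p_1^+)\le C\pi s^2$. By (14), the change in the factor $\pi^{-1/2}$ contributes at most $C\pi^{3/2}s^2$ to $\mathcal LY$. $\square$

### B.3 The failure time is finite

For a threshold $\bar\pi\in(0,\pi_0]$, call a state *central* if $\pi\ge\bar\pi$. Call a non-central state *good* if $\ell=1$, and *bad* otherwise.

**Lemma 7.** *There is $\bar\pi$, depending on $(K,M,\Delta)$, for which the expected total number of rounds in central or bad states is finite.*

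*Proof.* Step 1: a potential for bad states. In a bad state, (5), (13) and $\chi_1\ge\pi$ give

$$\mathcal Lw_1\le-\frac{\eta\Delta}3s_1^{1-2/M}\le-c\Delta.$$

By (15), also

$$\mathcal LY\le\pi^{1/2}p_1^{-3/2}(C-c\Delta s_1).$$

Since $\pi^{1/2}s_1=p_1^{1/2}$, there is $R=R(K,M,\Delta)$ such that $\mathcal LY\le-c\Delta$ whenever $s_1\ge R$.

Define $F=Y\wedge\frac{w_1}{2R^3}$. In a bad state $p_1\le1/2$, so $Y\ge\frac12\pi^{-2}s_1^{-3}$. As $w_1\le\pi^{-2}$, the inequality $Y<w_1/(2R^3)$ implies $s_1>R$. The drift of a minimum is at most the drift of a term attaining it. Hence $\mathcal LF\le-2\sigma$ in all bad states, for some $\sigma>0$ independent of $\bar\pi$.

Step 2: a global potential. In a good state, $Y\le K^{3/2}\pi^{-1/2}$ and $w_1\ge\pi^{-1}$. For small $\bar\pi$ we therefore have $F=Y$ there, and $\mathcal LF\le\mathcal LY$.

Let $V=F+QS\ge0$. By Lemma 6 and (16), in good states

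$$\mathcal LV\le\pi^{3/2}\big(Cs^2-c\Delta s^3-cQs^{-\varepsilon}\big)\le0,$$

provided $Q=Q(K,M,\Delta)$ is large enough. In bad states, (16) gives $Q\,\mathcal LS\le Q(2\bar\pi)^{1/4}$. We now fix $\bar\pi$ small enough that this is also at most $\sigma$. Then

$$\mathcal LV\le0\ \text{ in good states},\qquad \mathcal LV\le-\sigma\ \text{ in bad states}. \tag{18}$$

In central states, $V^+$ is bounded and $V\ge v_0:=QK^{-1/16}\sqrt{\bar\pi}$.

Step 3: leaving the center. We claim that there is $n$ such that, from any central state and for any rewards, consecutive draws of arm 1 bring $V$ below $v_0/2$ within $n$ rounds.

While arm 1 is a challenger, drawing it leaves $\tilde p_k=p_k$ for the other challengers. So $1\le\tilde\pi/\pi\le\tilde p_1/p_1$, and

$$p_1^+\ge p_1(\tilde p_1/p_1)^{1/(2M)}\ge p_1(1+\eta_1/6).$$

The smallest challenger probability does not decrease, and $p_\ell^+\ge1/(2K)$. The state thus stays central, and $\eta_1\ge\eta\bar\pi^{3/2}$. Hence arm 1 becomes the leader after a bounded number of draws.

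Once arm 1 leads, drawing it gives $e_k=e(p_k)$, where

$$e(y)=\eta\,\frac{r+2}3\,\chi(y)\frac{\sqrt{\pi y}}{p_1},\qquad y\in[\pi,p_1],$$

and $\chi(y)$ is the gate in (3) evaluated at $p_k=y$. The function $e$ is continuous and nondecreasing, with $ye'(y)\le3\eta$ almost everywhere. Since $3M\eta<1$, the map $y\mapsto y(1+e(y))^{-M}$ is increasing, so the order of the challengers is preserved. Therefore

$$p_k^+=p_k(1+e(p_k))^{-M}(1+e(\pi))^{M-1/2}\le p_k(1+e(\pi))^{-1/2},$$

with equality for the least likely arm.

So arm 1 remains the leader, and $s$ does not increase from its initial value, which is at most $\bar\pi^{-1/2}$. Also $\pi\to0$ uniformly, because $e(\pi)\ge\eta\pi^2/3$. When $\ell=1$ we have $S\le\sqrt\pi$, and hence $V\le(Cs^2+Q)\sqrt\pi$. This proves the claim.

Step 4: conclusion. Along these draws $p_1\ge\bar\pi$, so they occur with probability at least $\bar\pi^n$. By (18), $V$ is a nonnegative supermartingale until the next central state. Starting below $v_0/2$, the maximal inequality shows that there is no such state with probability at least $1/2$.

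Thus, after each central round, with probability at least $\bar\pi^n/2$ there are at most $n$ more. The expected number of central rounds is at most $2(n+1)\bar\pi^{-n}$.

Finally, sum $\mathcal LV$ over time. Using $V\ge0$, (18) and the boundedness of $V^+$ in central states, the expected number of bad rounds is finite as well. $\square$

### B.4 The post-convergence regret

Let $\rho=\sum_kp_k\Delta_k=\pi\sum_{k\ge2}\Delta_ks_k^2$ be the instantaneous regret, and define

$$\Phi=\sum_{k\ge2}s_k+\Lambda\log S.$$

In a good state, (15) gives $\mathcal Ls_k\le\pi(Cs_k-c\Delta_ks_k^2)$. Lemma 6 and Jensen's inequality give $\mathcal L\log S\le-c\pi s^{-\varepsilon}$. After decreasing $c$,

$$\mathcal L\Phi\le-c\rho+\pi\big(Cs-c\Delta s^2-c\Lambda s^{-\varepsilon}\big).$$

The bracket is nonpositive when $s\ge C/(c\Delta)$. With $\Lambda=(C/c)^{2+\varepsilon}\Delta^{-1-\varepsilon}$, it is nonpositive for all smaller $s$ too. Hence $\mathcal L\Phi\le-c\rho$ in good states.

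In the other states, $\mathcal L\Phi$ is bounded above by a constant depending on $(K,M,\Delta)$. This is clear in central states. In bad states, we check each term.

- The increments of $\log S$ are bounded.
- For a challenger, (15) gives $\mathbb E|s_k^+-s_k|\le C\pi s_k^2\le C$.
- For the leader, (15) gives $\mathbb E|p_\ell^+/p_\ell-1|\le K\sum_{k\ne\ell}\mathbb E|p_k^+-p_k|\le C\sqrt\pi$. With (14), this yields $\mathbb E|s_\ell^+-s_\ell|\le Cs_\ell\sqrt\pi\le C$.

We now sum over $t\le T$. By Lemma 7, $\rho\le2$ and (16), there are instance-dependent constants $\Gamma_1,\Gamma_2$ such that

$$c\,\mathcal R_T(\nu)\le\Gamma_1-\mathbb E\,\Phi(p_{T+1})\le\Gamma_2+\frac\Lambda2\,\mathbb E\log\frac1{\pi_{T+1}}.$$

Lastly, $\mathcal L(1/\pi)\le C$ in every state. This follows from (14) when $\pi\le1/(4K)$, and from $1/\pi^+\le8K$ otherwise. Jensen's inequality then gives $\mathbb E\log(1/\pi_{T+1})\le\log(K+CT)$. Since $\Lambda=\mathcal O(\Delta^{-1-\varepsilon})$, the theorem follows. $\square$
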